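\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\y}{\mathbf{y}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\vt}{\vartheta}
\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{\textbf{The Wald Test Based on MCMC Outputs\\ in Models with $o(n)$ Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Liu, Yu and Zeng (2018) showed that a Wald-type statistic formed from the
posterior mean and covariance is asymptotically $\chi^2$ when the number of
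parameters is fixed. In this paper the number $d$ of parameters grows with the
sample size $n$. The $\chi^2$ calibration is shown to survive in the whole range
$d=o(n)$, far beyond the range $d^2=o(n)$ of the Bernstein--von Mises theorem.
First, for a fixed number of restrictions and a prescribed null value, the test
has the correct frequentist size at all values of the nuisance parameter outside
a set of vanishing prior probability. Second, if the exceptional set may also
involve the null value, the number of restrictions can be anything up to $d$.
Third, the data may be dependent, and only two derivatives of the log-likelihood
are needed. Fourth, an example shows that neither the condition $d=o(n)$ nor the
exceptional set can be removed. In the same example the classical Wald test
rejects a true null hypothesis with probability tending to one while the
posterior test is valid. The assumptions are verified for probit, logit and
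vector autoregressive models.
\end{abstract}

\section{Introduction}

Models with latent variables are usually fitted by Markov chain Monte Carlo
(MCMC), because their likelihood functions are hard to evaluate. The same
algorithms have made it routine to fit models with many parameters, such as
discrete choice models with many covariates and large vector autoregressions. It
is therefore natural to ask whether tests computed from MCMC output keep their
size when the number $d$ of parameters is not negligible relative to the sample
size $n$.

Bayes factors are undefined under improper priors and are exposed to the
Jeffreys--Lindley paradox. For this reason Bernardo and Rueda (2002), Li and Yu
(2012), Li, Zeng and Yu (2014) and Li, Liu and Yu (2015) based their tests on
posterior expected losses. Li, Liu, Yu and Zeng (2018, LLYZ hereafter) gave a
particularly convenient statistic $\T$ of this kind, which needs only the
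posterior mean and covariance of the $p$ tested parameters. Their main theorem
states that under the null hypothesis
\begin{equation}\label{eq:llyz}
\T-p=\mathbf{Wald}+o_p(1)\overset{d}{\rightarrow}\chi^2(p).
\end{equation}
The journal version, Liu, Li, Yu and Zeng (2022), adds a variant that is robust
to misspecification. However, the argument keeps $d$ fixed and rests on the
normal approximation of the posterior around the maximum likelihood estimator.

That approximation, the Bernstein--von Mises theorem, has been studied at length
in growing dimension. Panov and Spokoiny (2015) obtained it for general models
with nuisance parameters when $d^3=o(n)$. Katsevich (2023a) reached $d^2=o(n)$
for generalized linear and multinomial models. The underlying Laplace
approximation cannot go further in general (Katsevich, 2023b), although exactly
Gaussian likelihoods allow more (Bontemps, 2011). On the classical side, Portnoy
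(1988) proved the $\chi^2$ approximation for the likelihood ratio test of a simple
hypothesis in exponential families when $d^{3/2}=o(n)$.

Less is known about posterior tests when $d^2/n$ is large. Katsevich and Katsevich
(2026) expand posterior integrals when $d^{j+1}=o(n^j)$, using derivatives up to
order $2j+2$. Their results describe the posterior for given data, and do not give
the sampling distribution of a test statistic. Semiparametric Bernstein--von Mises
theorems (Bickel and Kleijn, 2012; Castillo and Rousseau, 2015; Rosa, 2026) do
give frequentist conclusions for targets of fixed dimension. However, they need a
condition that excludes a bias at the true parameter, and such a bias can be
present once $d^2$ exceeds $n$.

In this paper we show that the $\chi^2$ limit in \eqref{eq:llyz} remains true,
for the unmodified statistic, long after the equivalence with the Wald statistic
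has failed. What is needed is essentially that the posterior concentrates and
that the observed information is consistent in operator norm. In smooth models
this allows $d=o(n)$. No bias condition, third derivative, independence or mixing
condition is imposed. The price is an exceptional set of parameter values whose
prior probability tends to zero, and we show that this price must be paid. The
conclusion is frequentist: it concerns the rejection probability at individual
parameter values, rather than its average over the prior.

Statements that hold for most parameter values go back to Doob (1949). That a
well chosen prior on incidental parameters can remove their bias is known for
panel models (Arellano and Bonhomme, 2009). Our proof borrows several devices: a
log-concave surrogate for the posterior, as in Nickl and Wang (2024); the
exchangeability of the true parameter with a posterior draw, known as the
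Nishimori identity; an auxiliary Gaussian observation, as in stochastic
localization (El Alaoui and Montanari, 2022); the integration by parts behind the
van Trees inequality (Gill and Levit, 1995); and the contraction theorem of
Caffarelli (2000). The main steps are Lemma \ref{lem:lin}, which shows that the
bias is negligible at most parameter values, and the use of Lemma
\ref{lem:radial} to make the statistic asymptotically independent of the true
parameter.

Section 2 sets up the model. Section 3 states the assumptions and the main
theorem, and Section 4 extends it to local alternatives and simulated moments.
Section 5 shows which parts of the theorem cannot be improved. Section 6 treats
two econometric models, and Section 7 concludes. All proofs are in the Appendix.

\section{Bayesian analysis with many parameters}

Let $\y$ be the observed data, $\mathbf z$ the latent variables, if any, and
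$\vt$ a parameter in an open set $\Omega\subset\mathbb R^d$. The model, the prior
and all dimensions may depend on $n$. We assume that the observed likelihood
$p(\y|\vt)=\int p(\y,\mathbf z|\vt)\,d\mathbf z$ is positive and twice
continuously differentiable in $\vt$, and we put
\[
L(\vt)=\log p(\y|\vt),\qquad
J(\vt)=n^{-1}E_\vt\left[\nabla L(\vt)\nabla L(\vt)'\right].
\]
The prior density $\pi$ is positive and continuously differentiable, and it may
be improper. The posterior $p(\vt|\y)\propto p(\y|\vt)\pi(\vt)$ has mean
$\bar\vt$ and covariance matrix $V$. In practice both are computed from MCMC
draws, and neither $L$ nor $J$ has to be evaluated. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the
Frobenius norm.

\section{Bayesian Hypothesis Testing in Growing Dimension}

\subsection{The test statistic and its size}

Let $\theta=R\vt$, where $R$ is a $p\times d$ matrix of full row rank, and
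consider $H_0:\theta=\theta_0$. This covers both the subvector hypothesis for
$\vt=(\theta',\psi')'$ and the general linear hypothesis in LLYZ. With
$\bar\theta=R\bar\vt$ and $V_{\theta\theta}=RVR'$, their statistic is
\begin{equation}\label{eq:T}
\T(\y,\theta_0)=E\left[(\theta-\theta_0)'V_{\theta\theta}^{-1}(\theta-\theta_0)\,\middle|\,\y\right]
=p+(\bar\theta-\theta_0)'V_{\theta\theta}^{-1}(\bar\theta-\theta_0).
\end{equation}
We set $\T=\infty$ if the posterior moments do not exist. The statistic is
unchanged by invertible linear maps of $\theta$, so we take $RR'=I_p$. The error
of the $\chi^2$ calibration at the parameter value $\vt$ is
\[
\Delta_n(\vt)=\sup_{t}\left|P_\vt\{\T(\y,R\vt)-p\le t\}-P\{\chi^2(p)\le t\}\right| .
\]
It bounds the size distortion of the test, and the coverage error of the
corresponding ellipsoid, at all nominal levels simultaneously.

\subsection{Large sample theory with many parameters}

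Let $A$ be an affine subspace of $\mathbb R^d$ of codimension $k$ that meets
$\Omega$. It describes the $k$ linear combinations of the true parameter that are
held at prescribed values. Let $\Pi$ be the orthogonal projection onto the
directions of $A$, and let $\Pi^\perp=I-\Pi$. The other directions are weighted by
a positive, twice continuously differentiable function $w$ on $\Omega$ that is
integrable over $A\cap\Omega$. The leading choice is $w=\pi$. Let $\nu$ be the
probability measure on $A\cap\Omega$ with density proportional to $w$. If $k=d$,
then $\nu$ is a point mass.

In the following assumptions, probabilities refer to $\vt_0\sim\nu$ and
$\y\sim p(\cdot|\vt_0)$. The deterministic sequence $\rho=\rho_n$ satisfies
$\rho^2/d\to\infty$, and $B_n=\{\vt:\sqrt n\,|\vt-\vt_0|\le2\rho\}$.

\begin{assumption}\label{a1}
$\|J(\vt_0)\|+\|J(\vt_0)^{-1}\|=O_p(1)$, and $P(B_n\subset\Omega)\to1$.
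\end{assumption}

\begin{assumption}\label{a2}
\[
\sup_{\vt\in B_n}\Big(\|n^{-1}\nabla^2L(\vt)+J(\vt_0)\|+\|J(\vt)-J(\vt_0)\|
+\|n^{-1}\nabla^2\log w(\vt)\|\Big)=o_p\big((k+1)^{-1/2}\big).
\]
\end{assumption}

\begin{assumption}\label{a3}
The posterior is proper with probability tending to one, and for every $\ep>0$,
\[
\int_{\sqrt n|\vt-\vt_0|>\ep\rho}n|\vt-\vt_0|^2\,p(\vt|\y)\,d\vt=o_p(1).
\]
\end{assumption}

\begin{assumption}\label{a4}
$\sup_{B_n}|\nabla\log(\pi/w)|+|\Pi^\perp\nabla\log w(\vt_0)|=o_p(\sqrt n)$.
\end{assumption}

\begin{remark}
Let $d=o(n)$ and let $k$ be bounded. Then it is enough that the bounds on $B_n$
hold on every shrinking ball around $\vt_0$, and that
$\int_{|\vt-\vt_0|>\ep}|\vt-\vt_0|^2p(\vt|\y)d\vt=o_p(n^{-1})$ for each fixed
$\ep$. To see this, let $\rho/\sqrt n$ tend to zero slowly enough. These are
operator-norm versions of the usual conditions of the fixed-dimensional theory.
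Assumption \ref{a2} combines a local uniform law of large numbers for the Hessian
with the information matrix equality and the continuity of $J$. Assumption
\ref{a3} corresponds to Assumption 5 of LLYZ, where the order $O_p(n^{-3})$ is
required.
\end{remark}

\begin{remark}
Assumption \ref{a4} is void if $w=\pi$ and $k=0$. Its second term excludes a
strong conflict between the prior and the prescribed values. Its first term lets
the weight differ from the prior used in the computation. For example, it allows
a flat $\pi$ with a standard normal $w$ when $\rho^2=o(n)$.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a4} hold. Suppose that either
\begin{enumerate}
\item[(i)] $p$ is bounded, and $0\le k\le d$ is arbitrary; or
\item[(ii)] $k=0$, and $1\le p\le d$ is arbitrary.
\end{enumerate}
Then
\[
\int\Delta_n(\vt)\,\nu(d\vt)\longrightarrow0 .
\]
Equivalently, there are sets $\Omega_n$ with $\nu(\Omega_n)\to1$ and
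$\sup_{\vt\in\Omega_n}\Delta_n(\vt)\to0$.
\end{theorem}

\begin{remark}\label{rem:rates}
In smooth models, such as those of Section 6, the supremum in Assumption \ref{a2}
is $O_p(\rho/\sqrt n)$, and $\rho/\sqrt d$ may diverge arbitrarily slowly. The
assumption then reads $(k+1)d=o(n)$. Three cases are of particular interest.
\begin{enumerate}
\item[(a)] Take $A=\{\vt_0\}$ and $p$ fixed. There is no exceptional set. For
fixed $d$ this is the $\chi^2$ limit of LLYZ, and in general it is the familiar
range $d^2=o(n)$.
\item[(b)] Take $A=\{R\vt=\theta_0\}$, $w=\pi$ and $p$ fixed. The test of the
prescribed hypothesis $\theta=\theta_0$ is valid for $d=o(n)$, at all nuisance
values outside a set of vanishing conditional prior probability.
\item[(c)] Take $A=\mathbb R^d$ and $w=\pi$. For $d=o(n)$ and any $p\le d$, the
ellipsoid obtained by inverting the test has the correct frequentist coverage
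outside a set of vanishing prior probability.
\end{enumerate}
\end{remark}

\begin{remark}
An approximation of the posterior alone would not give the theorem. If the
$\chi^2$ ellipsoid has posterior probability close to $1-\alpha$, Bayes' rule only
shows that the rejection probability is close to $\alpha$ on average over the
prior. Over-rejection at some parameter values could then offset under-rejection
at others. In Theorem \ref{thm:main} the absolute value is inside the integral.
\end{remark}

\section{Extensions of the Theorem}

The test also has the local power that the classical theory predicts.

\begin{corollary}\label{cor:power}
Under the conditions of Theorem \ref{thm:main}, let $\tau\in\mathbb R^p$ be
deterministic with $|\tau|=O(p^{1/4})$, and put
$\lambda(\vt)=\tau'(RJ(\vt)^{-1}R')^{-1}\tau$. Then
\[
\int\sup_t\left|P_\vt\{\T(\y,R\vt+\tau/\sqrt n)-p\le t\}
-P\{\chi^2(p,\lambda(\vt))\le t\}\right|\nu(d\vt)\longrightarrow0,
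\]
where $\chi^2(p,\lambda)$ is the noncentral distribution with mean $p+\lambda$.
\end{corollary}

In applications the moments in \eqref{eq:T} are replaced by averages over draws.
The next result gives a simulation accuracy that suffices. An ergodic sampler
attains it when it is run for long enough.

\begin{corollary}\label{cor:mcmc}
Let $\tilde\theta$ and $\tilde V_{\theta\theta}$ be computed from $\y$ and
independent random numbers, with
$\sqrt n|\tilde\theta-\bar\theta|+n\|\tilde V_{\theta\theta}-V_{\theta\theta}\|_F=o_p(1)$.
Then Theorem \ref{thm:main} remains true when they replace $\bar\theta$ and
$V_{\theta\theta}$ on the right side of \eqref{eq:T}.
\end{corollary}

\section{The Sharpness of the Theorem}

We use a variant of an example of Stein (1959). Let $\theta\in\mathbb R$,
$\psi\in\mathbb R^q$ and $d=q+1$. We observe independent variables
\[
a_i\sim N\big(\theta+|\psi|^2/2,\,1\big),\qquad b_i\sim N(\psi,I_q),\qquad i=1,\dots,n .
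\]
The prior is flat in $\theta$ and $N(0,I_q/q)$ in $\psi$. We test
$\theta=\theta_0$, with $A=\{\theta=\theta_0\}$ and $w=\pi$.

\begin{theorem}\label{thm:sharp}
In this model the following statements hold under the null hypothesis.
\begin{enumerate}
\item[(a)] If $q=o(n)$, Assumptions \ref{a1}--\ref{a4} hold. Along a bounded
sequence $\psi_0$, we have $\Delta_n(\theta_0,\psi_0)\to0$ if and only if
$q(|\psi_0|^2-1)/\sqrt n\to0$.
\item[(b)] If $q=o(n)$ and $q^2/n\to\infty$, then $\T\to\infty$ in probability at
$\psi_0=0$. The classical Wald statistic tends to infinity in probability along
every bounded sequence $\psi_0$.
\item[(c)] If $q/n\to\gamma\in(0,\infty)$, then under $\nu$ the error
$\Delta_n(\vt_0)$ converges in distribution to a strictly positive random
variable.
\end{enumerate}
\end{theorem}

\begin{remark}
By (c), the range $d=o(n)$ cannot be enlarged, even for one restriction. By (a),
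the exceptional set cannot be removed unless $d^2=o(n)$. By (b), the first
equality in \eqref{eq:llyz} fails at most parameter values between these two
ranges, although the $\chi^2$ limit holds. Thus the condition $(k+1)d=o(n)$ of
Remark \ref{rem:rates} is sharp for $k=1$ and for $k=d$. We do not claim that it
is sharp for intermediate $k$.
\end{remark}

\begin{remark}
When $p$ is large, a prescribed null value can itself be exceptional. Take
$N(\vt,I_d)$ observations, the prior $N(0,I_d/d)$ and $p=d$. At $\vt=0$ the law of
$\T-p$ is that of $n(n+d)^{-1}\chi^2(d)$, so $\Delta_n(0)\to0$ only if
$d^{3/2}=o(n)$. Hence cases (b) and (c) of Remark \ref{rem:rates} cannot be merged
throughout the range $d=o(n)$.
\end{remark}

\section{Illustrations}

The first illustration is a latent variable model for binary choice. We observe
independent pairs $(y_i,u_i)$, where $u_i\sim N(0,I_d)$, $y_i=1\{z_i>0\}$ and
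$z_i=u_i'\vt+e_i$. The error $e_i$ is independent of $u_i$ and is standard normal
(probit) or logistic (logit). The prior is $N(0,I_d/d)$, which keeps the variance
of the index of order one.

The second illustration has dependent data. Let $y_t=My_{t-1}+e_t$ for
$t=1,\dots,n$, with $y_0=0$ and independent $e_t\sim N(0,I_N)$, where
$N\to\infty$. The parameter consists of the $d=N^2$ entries of $M$. Under the
prior they are independent $N(0,1/(16N))$, so the system is stable with prior
probability tending to one.

\begin{proposition}\label{prop:ex}
In each of these models, let $w=\pi$ and let $A$ be a linear subspace of
codimension $k$. If $(k+1)d=o(n)$, then Assumptions \ref{a1}--\ref{a4} hold.
\end{proposition}

In particular, when $d=o(n)$, Theorem \ref{thm:main} applies to the test that a
fixed number of coefficients vanish, and to the confidence ellipsoid for any
number of coefficients. No logarithmic factor is lost.

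\section{Conclusion}

The statistic of LLYZ was introduced as a convenient substitute for the Wald
statistic. With many parameters it can be valid where the Wald statistic is not.
In smooth, correctly specified models its $\chi^2$ calibration holds for $d=o(n)$
at all but a vanishing fraction of parameter values, and neither the range nor
this qualification can be improved in general. In this range the prior matters,
since it determines where the exceptional values lie. We have not determined the
exact range of validity for a prescribed null value when both $p$ and $d-p$ grow.

\section{Appendix}

In Sections \ref{s:prelim}--\ref{s:cor} we use the parameter $x=\sqrt n\,\vt$. The
objects $L,J,\pi,w,\nu,A,\Omega$ are transferred to this scale, and $\bar x$, $V$
denote the posterior mean and covariance of $x$. Then $J(x)$ is the Fisher
information for $x$, and all powers of $n$ disappear from the assumptions. Put
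$x_0=\sqrt n\,\vt_0$, $J_0=J(x_0)$ and $S=\nabla L(x_0)$, and let $B(x,r)$ denote a
closed ball. We fix $K\ge1$, write $C$ for constants that depend only on $K$, and
take $n$ large. We also fix a smooth function $c:[0,\infty)\to[0,1]$ that equals
one on $[0,1/2]$ and zero on $[3/4,\infty)$.

\subsection{Three preliminary lemmas}\label{s:prelim}

Let $J$ be symmetric with eigenvalues in $[1/K,K]$, and let $\eta\le1/(2K)$. A
probability density $\mu=e^{-U}$ on a Euclidean space of dimension at most $d$ is
called \emph{$(J,\eta)$-regular} if $U$ is $C^2$ and $\|\nabla^2U-J\|\le\eta$
everywhere. Its normalized restriction to an affine subspace is again regular,
with $J$ compressed to that subspace. The first lemma collects known facts.

\begin{lemma}\label{lem:facts}
Let $\mu$ be $(J,\eta)$-regular with covariance matrix $\Sigma$.
\begin{enumerate}
\item[(a)] $\Var_\mu f\le2K\,E_\mu|\nabla f|^2$. Hence an $a$-Lipschitz vector
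function has covariance matrix at most $2Ka^2I$.
\item[(b)] $E_\mu\nabla U=0$ and $(J+\eta I)^{-1}\le\Sigma\le(J-\eta I)^{-1}$.
\item[(c)] For a positive $C^1$ density $\mu'$ with finite second moments, the
quadratic Wasserstein distance satisfies
$\mathcal W_2(\mu',\mu)^2\le4K^2E_{\mu'}|\nabla\log(\mu'/\mu)|^2$.
\item[(d)] For every point $v$ and $t>0$,
$\mu\{|x-v|>C(|\nabla U(v)|+\sqrt d)+t\}\le e^{-t^2/C}$.
\item[(e)] If $J=I$, there is a Lipschitz map $\Phi$ with $\|D\Phi-I\|\le C\eta$
almost everywhere such that $\Phi(G)\sim\mu$ for a standard normal vector $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the upper bound in (b) follow from the inequality of Brascamp and
Lieb (1976). The lower bound is the Cram\'er--Rao inequality for the location
family of $\mu$. Part (c) combines the logarithmic Sobolev and Talagrand
inequalities for strongly log-concave measures (Otto and Villani, 2000). For (d),
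integration by parts gives $E_\mu(x-v)'\nabla U(x)\le d$. Strong convexity then
gives $E_\mu|x-v|^2\le C(|\nabla U(v)|^2+d)$, and the logarithmic Sobolev
inequality gives Gaussian concentration of $|x-v|$.

Caffarelli's theorem states that the optimal transport map from $e^{-U_1}$ to
$e^{-U_2}$ is $\sqrt{a/b}$-Lipschitz if $\nabla^2U_1\le aI$ and
$\nabla^2U_2\ge bI$ (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this
form). Apply it to the map $\Phi$ from the standard normal law to $\mu$, and to
its inverse. The positive semidefinite matrix $D\Phi$ then has its eigenvalues
between $(1+\eta)^{-1/2}$ and $(1-\eta)^{-1/2}$, which proves (e).
\end{proof}

The next lemma shows that a function can be correlated with the quadratic
statistic only through its derivative in one radial direction.

\begin{lemma}\label{lem:radial}
Let $\mu$ be $(J,\eta)$-regular on $\mathbb R^d$, with mean $m$ and covariance
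$\Sigma$. Let $h:\mathbb R\to[0,1]$ and $F:\mathbb R^d\to[-1,1]$ be
$\Lambda$-Lipschitz. Put
\begin{gather*}
W(x)=(x-m)'R'(R\Sigma R')^{-1}R(x-m),\\
H(x)=h\Big(\frac{W(x)-p}{\sqrt p}\Big),\qquad
\bar h=Eh\Big(\frac{\chi^2(p)-p}{\sqrt p}\Big),\\
\zeta(x)=p^{-1/2}\,\nabla F(x)'J^{-1}R'(RJ^{-1}R')^{-1}R(x-m).
\end{gather*}
Then $|E_\mu[(H-\bar h)F]|\le C\Lambda(\eta+p^{-1/2})+(E_\mu\zeta^2)^{1/2}$.
\end{lemma}

\begin{proof}
Change variables by $J^{1/2}$, which alters $\eta$ and $\Lambda$ by factors of at
most $K$. Then $J=I$ and $\zeta=p^{-1/2}\nabla F'P(x-m)$, where $P$ is an
orthogonal projection of rank $p$. Also $W=(x-m)'M(x-m)$, where $M=PMP$ and
$\|M-P\|\le C\eta$ by Lemma \ref{lem:facts}(b).

Let $X=\Phi(G)$ and $e=P(X-m-G)$. The vector $e$ is centered and
$C\eta$-Lipschitz in $G$, so $E|e|^2\le C\eta^2p$. The variable $W(X)-|PG|^2$ has
mean exactly zero, because $E_\mu W=p$. Its gradient in $G$ is
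$2D\Phi'M(PG+e)-2PG$, which has norm at most $C(\eta|PG|+|e|)$. The Gaussian
Poincar\'e inequality gives
\[
E\big(W(X)-|PG|^2\big)^2\le C\eta^2p .
\]
Hence we may replace $H(X)$ by $h((r^2-p)/\sqrt p)$, where $r=|PG|$, at a cost of
$C\Lambda\eta$.

Write $PG=r\omega$. The radius $r$ is independent of $(\omega,G-PG)$. Its density
is proportional to $r^{p-1}e^{-r^2/2}$, so it satisfies the Poincar\'e inequality
with constant one. Conditioning on $(\omega,G-PG)$ and using the Cauchy--Schwarz
inequality, we get
\[
\Big|E\Big[\Big(h\Big(\frac{r^2-p}{\sqrt p}\Big)-\bar h\Big)F(X)\Big]\Big|^2
\le E\Var\big(F(X)\,|\,\omega,G-PG\big)\le E\big(\nabla F(X)'D\Phi(G)\omega\big)^2 .
\]
Finally,
$D\Phi\,\omega-P(X-m)/\sqrt p=(D\Phi-I)\omega+(1-r/\sqrt p)\omega-e/\sqrt p$. This
vector has $L^2$ norm at most $C(\eta+p^{-1/2})$, since $E(r-\sqrt p)^2\le2$.
\end{proof}

The third lemma replaces the usual central limit theorem for the score. It is the
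reason that no mixing condition is needed.

\begin{lemma}\label{lem:clt}
For each $n$, let $p_t=e^{\ell(t)}$, $|t|\le1$, be probability densities with
$\ell$ twice continuously differentiable in $t$. Let $0<\delta_n\to0$. Suppose
that $\int\dot\ell(t)^2p_t\le1+\delta_n$ for all $t$, and that
$P_0\{\sup_t|\ddot\ell(t)+1|\le\delta_n\}\to1$. Then
$\dot\ell(0)\overset{d}{\rightarrow}N(0,1)$ under $P_0$.
\end{lemma}

\begin{proof}
Let $D=\{\sup_t|\ddot\ell(t)+1|\le\delta_n,\ |\dot\ell(0)|\le n\}$, and put
$a(t)=1-\int_Dp_t$ and $b=a+2\delta_n$. Then $b(0)\to0$. On $D$, the density $p_t$
and its first two derivatives are dominated by a multiple of $p_0$. So $a$ is
$C^2$ and $\ddot a=-\int_D(\dot\ell^2+\ddot\ell)p_t$. Therefore
\[
\int_{D^c}\dot\ell^2p_t\le1+\delta_n+\ddot a-(1-\delta_n)(1-a)\le\ddot b+b .
\]
Since also $a(t)=\int_{D^c}p_t$, Fubini's theorem gives
$\dot a=\int_{D^c}\dot\ell\,p_t$ for almost every $t$. The Cauchy--Schwarz
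inequality and continuity yield $\dot b^2\le b(\ddot b+b)$. In other words,
$\log b(t)+t^2/2$ is convex. As $b(0)\to0$ and $b(\pm1)$ is bounded, $b(t)\to0$
for every $|t|<1$. Hence
\[
E_0\big[1_De^{t\dot\ell(0)-t^2/2}\big]=(1+O(\delta_n))(1-a(t))\to1,\qquad|t|<1,
\]
and the continuity theorem for moment generating functions applies.
\end{proof}

\subsection{A log-concave surrogate for the posterior}

By the assumptions and a diagonal argument, there are positive deterministic
sequences $\delta$ and $\ep$ with $\delta\sqrt{k+1}\to0$, $\ep\to0$ and
$\ep\rho\to\infty$, such that the following holds with probability tending to
one. The ball $B(x_0,2\rho)$ lies in $\Omega$, the supremum in Assumption
\ref{a2} is at most $\delta$, and
\[
\sup_{B(x_0,2\rho)}|\nabla\log(\pi/w)|\le\ep,\qquad
\int_{|x-x_0|>\ep\rho}|x-x_0|^2p(x|\y)\,dx\le\ep .
\]
Let $\mathcal G_\infty$ be the set of such pairs $(\y,x_0)$. On this set
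$B(x_0,\ep\rho)$ has posterior probability greater than $1/2$. Let $\mathcal G_K$
be the subset on which the eigenvalues of $J_0$ lie in $[1/K,K]$.

\begin{lemma}\label{lem:sur}
To each $(\y,x_0)\in\mathcal G_K$ one can measurably assign a
$(J_0,C\delta)$-regular density $\mu=e^{-U}$ on $\mathbb R^d$ that is proportional
to $p(\y|x)w(x)$ on $B(x_0,\rho)$. Uniformly on $\mathcal G_K$, we have
$|\nabla U(x_0)|=o(\rho)$, and the mean $m$ and covariance $\Sigma$ of $\mu$
satisfy $|m-\bar x|+\|\Sigma-V\|_F\to0$.
\end{lemma}

\begin{proof}
On $B(x_0,2\rho)$ write
\[
\log\{p(\y|x)w(x)\}=\text{const}+s'(x-x_0)-\tfrac12(x-x_0)'J_0(x-x_0)+r(x),
\]
where $r(x_0)=0$ and $\nabla r(x_0)=0$. Then $\|\nabla^2r\|\le\delta$,
$|\nabla r|\le2\delta\rho$ and $|r|\le2\delta\rho^2$. Define $-U$ by multiplying
$r$ by $c(|x-x_0|/2\rho)$ and normalizing. The gradient and Hessian of this cutoff
have norms $O(\rho^{-1})$ and $O(\rho^{-2})$ in every dimension. So $\mu$ is
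$(J_0,C\delta)$-regular.

Suppose that $|s|>6K\ep\rho+\ep$. Then the posterior density increases in the
direction $s$ throughout $B(x_0,3\ep\rho)$. The translate of $B(x_0,\ep\rho)$ by
$2\ep\rho s/|s|$ would also have posterior probability greater than $1/2$, which
is impossible. Thus $|\nabla U(x_0)|=|s|=o(\rho)$.

Extend $\log(\pi/w)$ from $B(x_0,\rho)$ to an $\ep$-Lipschitz function $\varphi$
on $\mathbb R^d$, and let $\mu^\varphi\propto e^\varphi\mu$. Lemma
\ref{lem:facts}(a) gives $\Var_\mu e^\varphi\le2K\ep^2E_\mu e^{2\varphi}$, so
$d\mu^\varphi/d\mu$ has variance at most $C\ep^2$ under $\mu$. Hence
\begin{equation}\label{eq:tilt}
|E_{\mu^\varphi}f-E_\mu f|\le C\ep(\Var_\mu f)^{1/2}.
\end{equation}
The functions $u'(x-m)$ and $(x-m)'M(x-m)$ with $|u|=\|M\|_F=1$ have variance at
most $C$, again by Lemma \ref{lem:facts}(a). So the means and covariances of
$\mu^\varphi$ and $\mu$ differ by at most $C\ep$ in the stated norms.

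By Lemma \ref{lem:facts}(d), \eqref{eq:tilt} and $\rho^2/d\to\infty$, the integral
of $|x-x_0|^2$ over the complement of $B(x_0,\rho)$ tends to zero under
$\mu^\varphi$. The same holds under the posterior. For a law with this property,
conditioning on $B(x_0,\rho)$ removes mass $o(\rho^{-2})$. It therefore changes
the mean by $o(\rho^{-1})$, and it changes the second moment matrix about $x_0$,
and hence the covariance, by $o(1)$ in Frobenius norm. After this conditioning
$\mu^\varphi$ and the posterior coincide.
\end{proof}

The surrogate must be chosen without using $x_0$. For this purpose draw $x_1$
from the conditional law $\nu(\cdot|\y)$ of $x_0$ given $\y$, conditionally
independently of $x_0$. Then $(\y,x_1)$ has the same law as $(\y,x_0)$. If both
pairs belong to $\mathcal G_\infty$, the balls of radius $\ep\rho$ around $x_0$
and $x_1$ intersect. Thus
\begin{equation}\label{eq:close}
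P\{|x_0-x_1|\le2\ep\rho\}\to1 .
\end{equation}
Let $\mathcal E=\{(\y,x_1)\in\mathcal G_K\}$. By Assumption \ref{a1},
\begin{equation}\label{eq:K}
\lim_{K\to\infty}\limsup_{n\to\infty}P(\mathcal E^c)=0 .
\end{equation}
From now on $\mu,U,m,\Sigma$ are those assigned to $(\y,x_1)$ on $\mathcal E$. We
put $J_1=J(x_1)$, and let $\mu_A$ be the normalized restriction of $\mu$ to $A$.

Given $(\y,x_1)$, the law of $x_0$ has density proportional to $p(\y|x)w(x)$ on
$A\cap\Omega$. It is therefore proportional to $\mu_A$ on $B(x_1,\rho)$. Both laws
give this ball mass $1-o_p(1)$, the first by \eqref{eq:close} and the second by
Lemma \ref{lem:facts}(d). Let $Q$ be the joint law obtained from $P$ by drawing
$x_0$ from $\mu_A$ whenever $\mathcal E$ occurs. It follows that
\begin{equation}\label{eq:tv}
\|P-Q\|_{TV}\to0 .
\end{equation}
Consequently $O_p$ and $o_p$ statements can be proved under either law. By
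\eqref{eq:K}, it suffices to prove them on $\mathcal E$ for every $K$. In
particular, Lemmas \ref{lem:facts}(b) and \ref{lem:sur} give
\begin{equation}\label{eq:V}
\|V-J_0^{-1}\|=o_p(1).
\end{equation}

\subsection{Linearization of the posterior mean}

A Taylor expansion approximates $R(\bar x-x_0)$ by $RJ_0^{-1}S$ only up to an
error of order $\delta\sqrt d$, which need not be small. We avoid this loss by
evaluating the information at a randomly perturbed point. Choose $\sigma\to\infty$
with $\sigma\sqrt d=o(\rho)$. Let $\xi\sim N(0,I_d)$ be independent of everything
else, and put
\[
x_*=x_0+\sigma\Pi\xi,\qquad J_*=J(x_*).
\]
Then $|x_*-x_0|=o_p(\rho)$, and so $\|J_*-J_0\|=o_p(1)$.

\begin{lemma}\label{lem:lin}
Under Assumptions \ref{a1}--\ref{a4}, for any $p$ and $k$,
\[
R(\bar x-x_0)=RJ_*^{-1}S+o_p(\sqrt p).
\]
\end{lemma}

\begin{proof}
Put $\eta=\delta+\sigma^{-2}$ and $s(x)=-\nabla U(x)+(x_*-x)/\sigma^2$. In Steps
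1--3, moments are taken under $Q$, conditionally on $(\y,x_1)\in\mathcal G_K$.

\emph{Step 1.} Given $x_*$, the law of $x_0$ on $A$ has density proportional to
$\exp\{-U(x)-|x-x_*|^2/2\sigma^2\}$. This density is regular with error $C\eta$,
and its logarithmic gradient is $\Pi s$. Hence $E[\Pi s(x_0)|x_*]=0$. Define
\[
m_*=E[x_0|x_*],\qquad g_*=E[s(x_0)|x_*]=-\Pi^\perp E[\nabla U(x_0)|x_*].
\]
Outside an event of vanishing probability $x_*\in B(x_1,\rho)$, so that
$\|J_*-J_1\|\le\delta$. The map $x\mapsto x+J_*^{-1}s(x)$ then has derivative
$I-J_*^{-1}(\nabla^2U+\sigma^{-2}I)$, whose norm is at most $C\eta$. By Lemma
\ref{lem:facts}(a),
\begin{equation}\label{eq:s1}
R\big(x_0+J_*^{-1}s(x_0)\big)=R\big(m_*+J_*^{-1}g_*\big)+O_p(\eta\sqrt p).
\end{equation}

\emph{Step 2.} By Lemma \ref{lem:facts}(b), both $\Cov(x_0)$ and $\Cov(x_0|x_*)$
are within $C\eta$ of the inverse of the compression of $J_1$ to the directions
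of $A$. The law of total covariance gives $\Cov(m_*)\le C\eta I$. Since
$\nabla U(x)-J_1x$ is $C\delta$-Lipschitz, we also have $\Cov(g_*)\le C\eta I$.

Let $g=Eg_*$. As $\Pi E\nabla U(x_0)=0$, we have $g=-E\nabla U(x_0)$. The vector
$-\Pi^\perp\nabla U(x_0)$ has mean $g$ and total variance at most $Ck$. When
$x_0\in B(x_1,\rho)$ it equals $\Pi^\perp(S+\nabla\log w(x_0))$, which is
$O_p(\sqrt k)$ under $P$ by Assumptions \ref{a1} and \ref{a4}. Thus $|g|$ and
$|g_*|$ are $O_p(\sqrt k)$. We may therefore replace $J_*$ by $J_1$ on the right
side of \eqref{eq:s1}, at a cost of $O_p(\delta\sqrt k)=o_p(1)$. We may then
replace $m_*$ and $g_*$ by their means, at a cost of $O_p(\sqrt{\eta p})$. With
$f(x)=x-J_1^{-1}\nabla U(x)$, this gives
\begin{equation}\label{eq:s2}
R\big(x_0+J_*^{-1}s(x_0)\big)=R\,E_{\mu_A}f+o_p(\sqrt p).
\end{equation}

\emph{Step 3.} The function $f$ is $C\delta$-Lipschitz, and $E_\mu f=m$. Let
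$z\sim N(0,\Pi^\perp)$ be independent of $x_0$, and let $\mu'$ be the density of
$x_0+z$ on $\mathbb R^d$. Then
\[
\nabla\log(\mu'/\mu)(x_0+z)=\nabla U(x_0+z)-\nabla U(x_0)+\Pi^\perp\nabla U(x_0)-z,
\]
which has mean square at most $C(k+|g|^2)$. Since
$\mathcal W_2(\mu_A,\mu')\le\sqrt k$, Lemma \ref{lem:facts}(c) gives
$\mathcal W_2(\mu_A,\mu)\le C(\sqrt k+|g|)$. Hence
$|E_{\mu_A}f-m|=O_p(\delta\sqrt k)=o_p(1)$. By \eqref{eq:s2} and Lemma
\ref{lem:sur},
\[
R(\bar x-x_0)=RJ_*^{-1}s(x_0)+o_p(\sqrt p).
\]

\emph{Step 4.} When $x_0\in B(x_1,\rho)$, we have $s(x_0)=S+t(x_0)$, where
$t(x)=\nabla\log w(x)+(x_*-x)/\sigma^2$. By Assumption \ref{a4},
$\Pi^\perp t(x_0)=o_p(1)$. It remains to show that
$RJ_*^{-1}\Pi t(x_0)=o_p(\sqrt p)$.

We now work under $P$ and condition on $x_*$ alone. The conditional density of
$x_0$ on $A\cap\Omega$ is proportional to $w(x)\exp\{-|x-x_*|^2/2\sigma^2\}$, and
its logarithmic gradient is $\Pi t$. With probability tending to one, $x_*$ is
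such that $B(x_*,\rho)\subset\Omega$ and $\|Dt\|\le\eta$ on this ball. Put
$c_*(x)=c(|x-x_*|/\rho)$. For any vector $a=\Pi a$ that depends only on $x_*$,
integration by parts gives
\[
E[c_*^2(a't)^2|x_*]=-E[c_*^2\,a'(Dt)a|x_*]-2E[c_*(a'\nabla c_*)(a't)|x_*].
\]
The last term is at most half of the left side plus $C|a|^2\rho^{-2}$. So the left
side is at most $C(\eta+\rho^{-2})|a|^2$. Sum this bound over the $p$ rows of
$RJ_*^{-1}\Pi$, a matrix with operator norm $O_p(1)$. Since $c_*(x_0)=1$ with
probability tending to one, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By passing to subsequences, it suffices to treat two cases: $p$ is constant, or
$k=0$ and $p\to\infty$. We write $\T$ for $\T(\y,R\vt_0)$. Since
$0\le\Delta_n\le1$, we need only show that $\Delta_n(\vt_0)\to0$ in probability.

\medskip\noindent\emph{Case 1: $p$ is constant.} Let
$Y=(RJ_0^{-1}R')^{-1/2}RJ_*^{-1}S$. Given $(x_0,x_*)$, the data have law
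$P_{x_0}$, so $Y=O_p(1)$. By Lemma \ref{lem:lin} and \eqref{eq:V},
\begin{equation}\label{eq:Y}
\T-p=|Y|^2+o_p(1).
\end{equation}
Consider values of $(x_0,x_*)$ with the following properties. The eigenvalues of
$J_0$ lie in $[1/K,K]$. The ball $B(x_0,2\rho)$ lies in $\Omega$ and contains
$x_*$, and $\|J-J_0\|\le\delta$ on it. The event that
$\|\nabla^2L+J_0\|\le\delta$ on this ball has $P_{x_0}$-probability at least
$1-\ep_n'$. If $\ep_n'\to0$ slowly enough, Markov's inequality shows that these
values have probability at least $P(\mathcal E)-o(1)$.

Take any sequence of such values and a unit vector $a\in\mathbb R^p$. Then
$a'Y=u'S$, where $u=J_*^{-1}R'(RJ_0^{-1}R')^{-1/2}a$ is bounded and $u'J_0u\to1$.
Lemma \ref{lem:clt} applies to the densities $p(\y|x_0+tu)$. By the
Cram\'er--Wold device, $Y\overset{d}{\rightarrow}N(0,I_p)$ along the sequence.

In view of \eqref{eq:K} and \eqref{eq:Y}, the conditional law of $\T-p$ given
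$(x_0,x_*)$ converges weakly to $\chi^2(p)$ in probability. The limit is
continuous, so the Kolmogorov distance also tends to zero in probability.
Averaging over $x_*$ completes this case.

\medskip\noindent\emph{Case 2: $k=0$ and $p\to\infty$.} Now $\mu_A=\mu$. Fix a
smooth, compactly supported $h:\mathbb R\to[0,1]$. On $\mathcal E$, define $W$,
$H$ and $\bar h$ from $\mu$ as in Lemma \ref{lem:radial}.

We first compare $\T$ with $W$. By Lemma \ref{lem:sur}, the matrix
$D=(RVR')^{-1}-(R\Sigma R')^{-1}$ satisfies $\|D\|_F\to0$. Diagonalizing $D$ gives
$E_\mu|(x-m)'R'DR(x-m)|\le C\sqrt p\,\|D\|_F$. Moreover $|m-\bar x|\to0$ and
$|R(x_0-m)|=O_p(\sqrt p)$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:TW}
\T-p=W(x_0)+o_p(\sqrt p).
\end{equation}

Put $\chi(x)=1_{\mathcal E}\,c(|x-x_1|/\rho)$, and define the nonrandom function
\[
F(x)=\iint\chi(x)\,\{H(x)-\bar h\}\,p(\y|x)\,\nu(dx_1|\y)\,d\y,\qquad x\in\mathbb R^d,
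\]
where the integrand is zero when $\chi(x)=0$. Thus $|F|\le1$ and
$F(x_0)=E_P[\chi(x_0)\{H(x_0)-\bar h\}\,|\,x_0]$. We shall show that
$EF(x_0)^2\to0$.

The function $F$ is Lipschitz, with a constant that depends only on $K$ and $h$.
Indeed, the integrand is $C^1$ in $x$. The gradient of $\chi$ is bounded. So is
the gradient of $H$, because $|\nabla W|\le C\sqrt W$ and $W/p$ is bounded wherever
$h'$ does not vanish. If $\chi(x)\ne0$ for some $(\y,x_1)$, then
$\|J(x)\|\le K+\delta$, so $\int|u'\nabla p(\y|x)|\,d\y\le\sqrt{K+\delta}$ for
every unit vector $u$. The claim follows by integrating along segments and using
Fubini's theorem.

We can now use $F$ itself as the test function in Lemma \ref{lem:radial}. By
\eqref{eq:close} and \eqref{eq:tv},
\begin{align}
EF(x_0)^2&=E_P\big[F(x_0)\chi(x_0)\{H(x_0)-\bar h\}\big]
=E_Q\big[1_{\mathcal E}F(x_0)\{H(x_0)-\bar h\}\big]+o(1)\notag\\
&\le\big(E_Q[1_{\mathcal E}\zeta^2]\big)^{1/2}+o(1),\label{eq:F}
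\end{align}
where
\[
\zeta=p^{-1/2}\,\nabla F(x_0)'J_1^{-1}R'(RJ_1^{-1}R')^{-1}R(x_0-m).
\]
The gradient exists almost surely, since $x_0$ has a Lebesgue density.

Replacing $J_1$ by $J_0$ changes $\zeta$ by $O_p(\delta)$. Lemmas \ref{lem:sur} and
\ref{lem:lin} then give, on $\mathcal E$,
\[
\zeta=-p^{-1/2}v'S+o_p(1),\qquad
v=J_*^{-1}R'(RJ_0^{-1}R')^{-1}RJ_0^{-1}\nabla F(x_0).
\]
The vector $v$ is a function of $(x_0,x_*)$ alone. Hence
$E_P[(v'S)^2|x_0,x_*]=v'J_0v=O_p(1)$, and $1_{\mathcal E}\zeta\to0$ in
probability. Lemma \ref{lem:facts}(a) gives $E_\mu|R(x-m)|^4\le Cp^2$, so
$E_Q[1_{\mathcal E}\zeta^4]$ is bounded. Therefore the right side of \eqref{eq:F}
tends to zero.

Together with \eqref{eq:close} and \eqref{eq:TW}, this shows that
\[
\limsup_{n\to\infty}E\Big|E\Big[h\Big(\frac{\T-2p}{\sqrt p}\Big)\Big|\,x_0\Big]-\bar h\Big|
\le\limsup_{n\to\infty}P(\mathcal E^c).
\]
The left side does not depend on $K$, so it is zero by \eqref{eq:K}. Let $h$ run
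through a countable convergence-determining family. It follows that the
conditional law of $(\T-2p)/\sqrt p$ given $x_0$ converges weakly to $N(0,2)$ in
probability. The law of $(\chi^2(p)-p)/\sqrt p$ has the same continuous limit.
Hence $\Delta_n(\vt_0)\to0$ in probability. \qed

\subsection{Proofs of Corollaries \ref{cor:power} and \ref{cor:mcmc}}\label{s:cor}

Consider Corollary \ref{cor:power}. In Case 1, the right side of \eqref{eq:Y}
becomes $|Y-(RJ_0^{-1}R')^{-1/2}\tau|^2+o_p(1)$, and the conditional normality of
$Y$ gives the result. In Case 2, the shift changes the statistic by
\[
-2\tau'(RVR')^{-1}R(\bar x-x_0)+\tau'(RVR')^{-1}\tau .
\]
Under $Q$, the first term has conditional second moment at most $C|\tau|^2$, so it
is $O_p(p^{1/4})$. The second term is $\lambda(\vt_0)+o_p(\sqrt p)$ by
\eqref{eq:V}. Here $\lambda(\vt_0)=O_p(\sqrt p)$ is a function of $\vt_0$. The
result follows because $(\chi^2(p,\lambda)-p-\lambda)/\sqrt p$ converges to
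$N(0,2)$ whenever $\lambda=o(p)$.

For Corollary \ref{cor:mcmc}, add the random numbers to the conditioning
variables $(\y,x_1)$. This leaves the conditional law of $x_0$ unchanged. The
simulated moments are within $o_p(1)$ of $Rm$ and $R\Sigma R'$ in the Euclidean
and Frobenius norms. So \eqref{eq:Y} and \eqref{eq:TW} hold for the simulated
statistic, and the rest of the proof is the same. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

We return to the original scale. Put $\kappa=n/(n+q)$. Under the posterior,
$\theta+|\psi|^2/2\sim N(\bar a,1/n)$ and $\psi\sim N(\kappa\bar b,I_q/(n+q))$ are
independent. Write $\bar a=\theta_0+|\psi_0|^2/2+z_0/\sqrt n$ and
$\bar b=\psi_0+z/\sqrt n$, where $(z_0,z)$ is standard normal. Direct calculation
gives
\begin{align}
\sqrt n(\bar\theta-\theta_0)&=z_0-\kappa^2\psi_0'z-\kappa^2\frac{|z|^2-q}{2\sqrt n}+\beta,
\qquad\beta=\frac{\sqrt n}{2}(1-\kappa^2)(|\psi_0|^2-1),\label{eq:ex1}\\
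nV_{\theta\theta}&=1+\kappa^3|\bar b|^2+\kappa(1-\kappa)/2 .\label{eq:ex2}
\end{align}

(a) Take $\rho=(nd)^{1/4}$, so that $B_n$ shrinks. We have
\[
J(\vt)=\begin{pmatrix}1&0\\ \psi&I\end{pmatrix}\begin{pmatrix}1&\psi'\\0&I\end{pmatrix},\qquad
n^{-1}\nabla^2L(\vt)=-J(\vt)+\Big(\bar a-\theta-\frac{|\psi|^2}{2}\Big)
\begin{pmatrix}0&0\\0&I\end{pmatrix}.
\]
Since $|\psi_0|=O_p(1)$ and $\|\nabla^2\log w\|=q$, Assumptions \ref{a1} and
\ref{a2} hold. Both terms in Assumption \ref{a4} vanish. Let $D$ be $\sqrt n$ times
the distance of $(\theta+|\psi|^2/2,\psi)$ from its true value. Under the
posterior, $D$ exceeds $O_p(\sqrt d)+t$ with probability at most $e^{-t^2/2}$.
Also $\sqrt n|\vt-\vt_0|\le(2+|\psi_0|)D+D^2/\sqrt n$. Since
$\sqrt d\ll\rho\ll\sqrt n$, Assumption \ref{a3} follows.

For bounded $\psi_0$, equations \eqref{eq:ex1} and \eqref{eq:ex2} show that
\[
\T-1=(1+o_p(1))\Big(G+\frac{\beta}{\sqrt{1+|\psi_0|^2}}+o_p(1)\Big)^2,\qquad G\sim N(0,1).
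\]
Hence $\Delta_n\to0$ if and only if $\beta\to0$. Finally, $1-\kappa^2\sim2q/n$.

(b) At $\psi_0=0$ we have $|\beta|\sim q/\sqrt n\to\infty$. The maximum likelihood
estimator is $\hat\theta=\bar a-|\bar b|^2/2$, and the corresponding entry of the
inverse observed information is $(1+|\bar b|^2)/n$. Therefore
\[
\mathbf{Wald}=\frac{\big(z_0-\psi_0'z-|z|^2/(2\sqrt n)\big)^2}{1+|\bar b|^2}\to\infty
\]
in probability. Using the Hessian of the log-posterior, as LLYZ do, only changes
the denominator to $1+\kappa|\bar b|^2$.

(c) Now $\kappa\to1/(1+\gamma)$. Under $\nu$ we have $|\psi_0|\to1$ in
probability, and $\beta$ has a nondegenerate normal limit. Along any sequence with
$|\psi_0|\to1$, the sum of the first three terms in \eqref{eq:ex1} converges to
$N(0,v_1)$ and $nV_{\theta\theta}\to v_2$ in probability, for positive constants
$v_1,v_2$. So, up to $o_p(1)$, $\Delta_n(\vt_0)$ is the Kolmogorov distance between
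the laws of $(\beta+\sqrt{v_1}G)^2/v_2$ and $G^2$, with $\beta$ held fixed. This
distance is continuous in $\beta$. It is positive for $\beta\ne0$, because a
multiple of a noncentral $\chi^2(1)$ variable is never central. \qed

\subsection{Proof of Proposition \ref{prop:ex}}

Let $\rho=a\sqrt d$, where $a\to\infty$ and $a^2(k+1)d/n\to0$, and let
$r=2\rho/\sqrt n$ be the radius of $B_n$. Assumption \ref{a4} holds because
$\nabla\log\pi(\vt_0)$ is a multiple of $\vt_0\in A$. For Assumption \ref{a2} it
suffices to bound the supremum by $O_p(r)$. The prior contributes $O(d/n)$ to it.

\emph{Binary choice.} Let $\Psi$ be the distribution function of the error. In
both models $b=-(\log\Psi)''$ is positive, bounded and Lipschitz, and so is
$\tilde b(t)=\Psi(t)b(t)+\Psi(-t)b(-t)$. We have
\[
-\nabla^2L(\vt)=\sum_ib\big((2y_i-1)u_i'\vt\big)u_iu_i',\qquad
J(\vt)=E\big[\tilde b(u_1'\vt)u_1u_1'\big].
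\]
So $J$ is Lipschitz in operator norm, uniformly in $d$. Its eigenvalues are
$E\tilde b(|\vt|G)$ and $E[\tilde b(|\vt|G)G^2]$ with $G\sim N(0,1)$. As
$|\vt_0|=O_p(1)$, Assumption \ref{a1} holds. The standard bound for sample second
moments of sub-Gaussian vectors (Vershynin, 2018, Chapter 4) gives
$\|n^{-1}\nabla^2L(\vt_0)+J(\vt_0)\|=O_p(\sqrt{d/n})$.

The norm of a $j\times d$ standard Gaussian matrix exceeds $\sqrt j+\sqrt d+t$ with
probability at most $e^{-t^2/2}$. Take $t^2=4j\log(en/j)$ and a union bound over
subsets of rows. With probability tending to one, for every unit vector $v$ and
every $j\ge d$, the $j$ largest values of $(u_i'v)^2$ then sum to at most
$Cj\log(en/j)$. For $\vt\in B_n$,
\[
\frac1n\big|v'\{\nabla^2L(\vt)-\nabla^2L(\vt_0)\}v\big|
\le\frac Cn\sum_i\min\{1,|u_i'(\vt-\vt_0)|\}\,(u_i'v)^2 .
\]
The $d$ largest values of $(u_i'v)^2$ contribute at most $C(d/n)\log(en/d)=O(r)$.
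For $j>d$ the $j$th largest value is at most $C\log(en/j)$, so the remaining values
of $(u_i'v)^4$ sum to $O(n)$. Since $\sum_i(u_i'(\vt-\vt_0))^2\le Cnr^2$, these
terms contribute $O(r)$ by the Cauchy--Schwarz inequality. This proves Assumption
\ref{a2}.

\emph{Vector autoregression.} Under the prior, $\|M\|\le2/3$ with probability
tending to one, by the Gaussian norm bound above. By Anderson's inequality the
same holds under $\nu$, and then $\|M\|\le3/4$ on $B_n$. We have
\[
-n^{-1}\nabla^2L=I\otimes\hat\Gamma,\qquad J=I\otimes\Gamma(M),\qquad
\hat\Gamma=\frac1n\sum_{t=0}^{n-1}y_ty_t',\qquad
\Gamma(M)=\frac1n\sum_{t=0}^{n-1}\sum_{j=0}^{t-1}M^j(M')^j .
\]
On $\{\|M\|\le3/4\}$ the function $\Gamma$ is Lipschitz, with eigenvalues in
$[1/2,3]$. The stacked observations are Gaussian, with a covariance matrix of norm
at most $16$. So each entry of $\hat\Gamma$ has variance $O(1/n)$, and
$\|\hat\Gamma-\Gamma(M_0)\|_F=O_p(N/\sqrt n)=O_p(r)$. This proves Assumptions
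\ref{a1} and \ref{a2}.

\emph{Assumption \ref{a3}.} We use the scale $x=\sqrt n\,\vt$ and take $\ep\le1$. In
all these models $f(x)=\log p(x|\y)-\log p(x_0|\y)$ is concave, and
$|\nabla f(x_0)|=O_p(\sqrt d)$. Its Hessian on $B(x_0,2\rho)$ is within $o_p(1)$ of
$-J_0$. Suppose that the eigenvalues of $J_0$ lie in $[1/K,K]$. Then
$f\ge-O_p(d)$ on $B(x_0,\sqrt d)$. Outside an event of vanishing probability, we
also have $f(x)\le-\ep\rho|x-x_0|/(8K)$ when $|x-x_0|=\ep\rho$, and concavity
extends this bound to $|x-x_0|\ge\ep\rho$. In polar coordinates, the integral in
Assumption \ref{a3} is therefore at most
\[
e^{O_p(d)}\,d^2\int_{\ep a}^\infty s^{d+1}\exp\Big(-\frac{\ep a\,d}{8K}\,s\Big)\,\mathrm{d}s .
\]
This tends to zero in probability, because $a\to\infty$. \qed

\section*{References}

\begin{description}
\item Arellano, M. and Bonhomme, S. (2009). Robust priors in nonlinear panel data
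models. \textit{Econometrica}, \textbf{77}, 489--536.

\item Bernardo, J.M. and Rueda, R. (2002). Bayesian hypothesis testing: a
reference approach. \textit{International Statistical Review}, \textbf{70},
351--372.

\item Bickel, P.J. and Kleijn, B.J.K. (2012). The semiparametric Bernstein--von
Mises theorem. \textit{Annals of Statistics}, \textbf{40}, 206--237.

\item Bontemps, D. (2011). Bernstein--von Mises theorems for Gaussian regression
with increasing number of regressors. \textit{Annals of Statistics}, \textbf{39},
2557--2584.

\item Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski
and Pr\'ekopa--Leindler theorems, including inequalities for log concave
functions, and with an application to the diffusion equation. \textit{Journal of
Functional Analysis}, \textbf{22}, 366--389.

\item Caffarelli, L.A. (2000). Monotonicity properties of optimal transportation
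and the FKG and related inequalities. \textit{Communications in Mathematical
Physics}, \textbf{214}, 547--563.

\item Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for
smooth functionals in semiparametric models. \textit{Annals of Statistics},
\textbf{43}, 2353--2383.

\item Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of
Caffarelli's contraction theorem via covariance inequalities. \textit{Comptes
Rendus Math\'ematique}, \textbf{361}, 1471--1482.

\item Doob, J.L. (1949). Application of the theory of martingales. In \textit{Le
Calcul des Probabilit\'es et ses Applications}, 23--27. CNRS, Paris.

\item El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of
stochastic localization. \textit{IEEE Transactions on Information Theory},
\textbf{68}, 7423--7426.

\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality:
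a Bayesian Cram\'er--Rao bound. \textit{Bernoulli}, \textbf{1}, 59--79.

\item Katsevich, Anya (2023a). Improved dimension dependence in the Bernstein--von
Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

\item Katsevich, Anya (2023b). The Laplace approximation accuracy in high
dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

\item Katsevich, Alexander and Katsevich, Anya (2026). High-dimensional Laplace
asymptotics up to the concentration threshold. arXiv:2602.23151.

\item Li, Y., Liu, X. and Yu, J. (2015). A Bayesian chi-squared test for
hypothesis testing. \textit{Journal of Econometrics}, \textbf{189}, 54--69.

\item Li, Y., Liu, X., Yu, J. and Zeng, T. (2018). A new Wald test for hypothesis
testing based on MCMC outputs. arXiv:1801.00973.

\item Li, Y. and Yu, J. (2012). Bayesian hypothesis testing in latent variable
models. \textit{Journal of Econometrics}, \textbf{166}, 237--246.

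\item Li, Y., Zeng, T. and Yu, J. (2014). A new approach to Bayesian hypothesis
testing. \textit{Journal of Econometrics}, \textbf{178}, 602--612.

\item Liu, X., Li, Y., Yu, J. and Zeng, T. (2022). Posterior-based Wald-type
statistics for hypothesis testing. \textit{Journal of Econometrics}, \textbf{230},
83--113.

\item Nickl, R. and Wang, S. (2024). On polynomial-time computation of
high-dimensional posterior measures by Langevin-type algorithms. \textit{Journal
of the European Mathematical Society}, \textbf{26}, 1031--1112.

\item Otto, F. and Villani, C. (2000). Generalization of an inequality by
Talagrand and links with the logarithmic Sobolev inequality. \textit{Journal of
Functional Analysis}, \textbf{173}, 361--400.

\item Panov, M. and Spokoiny, V. (2015). Finite sample Bernstein--von Mises
theorem for semiparametric problems. \textit{Bayesian Analysis}, \textbf{10},
665--710.

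\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for
exponential families when the number of parameters tends to infinity.
\textit{Annals of Statistics}, \textbf{16}, 356--366.

\item Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's
method. arXiv:2609.37939.

\item Stein, C. (1959). An example of wide discrepancy between fiducial and
confidence intervals. \textit{Annals of Mathematical Statistics}, \textbf{30},
877--880.

\item Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge
University Press.
\end{description}

\end{document}
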